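# Quaternion Non-negative Matrix Factorization: wavelengths, zeros and the limits of uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quaternion non-negative matrix factorization (QNMF) unmixes spectro-polarimetric data into $P$ polarized sources with non-negative activations. It can be unique even when no source vanishes, because fully polarized entries take over the role of zeros. This article measures how far that substitution goes, for exact factorizations with non-vanishing sources. With $M$ wavelengths, the least number of zero activations in an essentially unique QNMF is $\Theta\big(P+(P-3M)_+^2\big)$. We also prove that the number $F$ of fully polarized entries and the number $Z$ of zero activations satisfy $\sqrt{3F}+\sqrt Z\ge\sqrt{P(P-1)}$. When the number of wavelengths is free, this whole trade-off curve is attained up to $O(P)$ in each count. The lower bounds need no rank or genericity assumption. The matching examples are specially constructed, and rely on the curvature of the Stokes cone and on an inequality for families of polynomials.

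## I. Introduction

Polarimetric sensors record four Stokes parameters where a conventional sensor records one intensity. Flamant, Miron and Brie [1] encoded these parameters as quaternions and introduced the QNMF model $\mathbf X=\mathbf W\mathbf H$, in which $P$ polarized sources are observed at $M$ wavelengths and $N$ pixels. In non-negative matrix factorization (NMF), uniqueness requires zeros in both factors [2], [3]. In QNMF, the zeros of $\mathbf W$ can be replaced by fully polarized entries.

For general $P$, the necessary condition of [1, Prop. 4] can be met with one fully polarized entry and one zero activation per source. It places no limit on the number of sources per wavelength. The unmixing experiment of [1] uses pure pixels, which cost $P(P-1)$ zeros. This leaves a wide gap: how much polarization and how much sparsity does uniqueness require?

Later work on QNMF has addressed the pure-pixel model [4] and algorithms [5]. The closest counting result that we know concerns NMF. Krone and Kubjas [6, Thm. 3.4] proved that an *infinitesimally rigid* NMF of rank $P$ has at least $P^2-P+1$ zeros. They also showed that a unique NMF need not be infinitesimally rigid. Dawson, Hoşten, Kubjas and Metsälampi [7] used first- and second-order rigidity to study the uniqueness of positive semidefinite factorizations of size two. Neither work treats QNMF.

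Counting parameters suggests an answer. The non-trivial ambiguities of a rank-$P$ factorization have $P(P-1)$ degrees of freedom. Fixing a polarization state takes three equations, and keeping a zero takes one. One might therefore expect the requirement $3F+Z\ge P(P-1)$, and hence $Z\ge P(t-1)$ when $P=3M+t$. We show that this prediction is false, and we replace it with three results for non-vanishing sources.

1. Every essentially unique QNMF satisfies $\sqrt{3F}+\sqrt Z\ge\sqrt{P(P-1)}$. If $P=3M+t$ with $t\ge0$, it also satisfies $Z\ge\lfloor t^2/4\rfloor$.
2. For $0\le t\le M$, there is an essentially unique QNMF with $M$ wavelengths, $P=3M+t$ sources and $Z\le4P+\frac52t(t-1)$. This determines the order of the least possible $Z$ for all $M$ and $P$.
3. When $M$ is free, the first inequality is sharp up to $O(P)$ in $F$ and $Z$. In particular, the least value of $F+Z$ is $P^2/4+O(P)$.

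The second result has no counterpart in NMF, where uniqueness forces $P\le M$. Its difficulty is that each wavelength must constrain all $P$ sources at once through only four Stokes parameters.

Section II fixes notation. Section III gives the lower bounds and Section IV the constructions. Section V evaluates the bounds on an example, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries

### A. Non-negative quaternions

For $a,b\in\mathbb H$, consider the real symmetric bilinear form
$$[a,b]=\mathrm{Re}(ab)=\mathrm{Re}\,a\;\mathrm{Re}\,b-\langle\mathrm{Im}\,a,\mathrm{Im}\,b\rangle .$$
Admissible Stokes vectors form the cone
$$\mathbb H_{\mathcal S}=\{w\in\mathbb H:\ \mathrm{Re}\,w\ge0,\ [w,w]\ge0\}.$$
We call $w\in\mathbb H_{\mathcal S}$ *fully polarized* if $w\neq0$ and $[w,w]=0$. Then $w=I(1+\boldsymbol\mu)$, with intensity $I>0$ and a pure unit quaternion $\boldsymbol\mu$ as its *axis*. For such $w$, the Cauchy–Schwarz inequality in $\mathbb R^3$ gives two facts.

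- **(L1)** If $y\in\mathbb H_{\mathcal S}$, then $[w,y]\ge0$, with equality only if $y\in\mathbb Rw$.
- **(L2)** If $y\in\mathbb H$ and $[w,y]=0$, then $[y,y]\le0$, with equality only if $y\in\mathbb Rw$.

By (L1), if $w$ is a sum of elements of $\mathbb H_{\mathcal S}$, each of them is a real multiple of $w$.

### B. QNMF and essential uniqueness

A QNMF is an identity $\mathbf X=\mathbf W\mathbf H$ with $\mathbf W\in\mathbb H_{\mathcal S}^{M\times P}$ and $\mathbf H\in\mathbb R_+^{P\times N}$. Throughout, $P\ge2$. Ranks are taken over $\mathbb R$, after identifying $\mathbb H^M$ with $\mathbb R^{4M}$. A *scaled permutation* is the product of a positive diagonal matrix and a permutation matrix.

**Definition 1** ([1]). The QNMF is *essentially unique* if every QNMF of $\mathbf X$ with $P$ sources is $(\mathbf W\mathbf T,\mathbf T^{-1}\mathbf H)$ for some scaled permutation $\mathbf T$.

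The sources are *non-vanishing* if $\mathbf W$ has no zero entry. We write $F$ for the number of fully polarized entries of $\mathbf W$, and $Z$ for the number of zeros of $\mathbf H$.

We say that $\mathbf W$ has *distinct axes* if all its entries are fully polarized and no two entries in a row share an axis. In that case,
$$\mathbf W=\mathbf W'\mathbf V,\quad \mathbf W'\in\mathbb H_{\mathcal S}^{M\times P},\quad \mathbf V\in\mathbb R_+^{P\times P}\ \Longrightarrow\ \mathbf V\text{ is a scaled permutation.}\tag{1}$$
Indeed, if $V_{jp},V_{jq}>0$ with $p\ne q$, then each $w'_{mj}$ is a multiple of both $w_{mp}$ and $w_{mq}$, and so is zero. A non-zero column of $\mathbf W'$ thus contributes to at most one source. Each of the $P$ sources needs such a column, and (1) follows.

## III. Necessary conditions for uniqueness

The necessary conditions of [1], [3] come from adding a multiple of one source to another. We perturb two groups of sources at once. Let $F_p$ and $D_p$ count the fully polarized entries and the zero entries in column $p$ of $\mathbf W$. Let $Z_p$ count the zeros in row $p$ of $\mathbf H$.

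**Proposition 1.** *If a QNMF is essentially unique, then $Z_p\ge1$ for every $p$. Moreover, for all disjoint sets $\mathcal P,\mathcal Q$ of sources,*
$$\sum_{q\in\mathcal Q}(3F_q+4D_q)+\sum_{p\in\mathcal P}Z_p\ \ge\ |\mathcal P|\,|\mathcal Q|.\tag{2}$$

*Proof.* See Appendix A. ∎

**Proposition 2** (Lower bounds). *Consider an essentially unique QNMF with non-vanishing sources, and let $t=(P-3M)_+$. Then*
$$\sqrt{3F}+\sqrt Z\ \ge\ \sqrt{P(P-1)},\tag{3}$$
$$Z\ \ge\ \max\{P,\lfloor t^2/4\rfloor\}.\tag{4}$$

*Proof.* Put each source independently in $\mathcal P$ with probability $s\in(0,1)$, and otherwise in $\mathcal Q$. Taking expectations in (2) gives
$$\frac{3F}{s}+\frac Z{1-s}\ge P(P-1).$$
The infimum of the left side over $s$ is $(\sqrt{3F}+\sqrt Z)^2$, which proves (3).

For (4), take $|\mathcal Q|=\lfloor t/2\rfloor$ and let $\mathcal P$ be its complement. Since $F_q\le M$, (2) gives $Z\ge|\mathcal Q|(P-3M-|\mathcal Q|)=\lfloor t^2/4\rfloor$. Finally, $Z\ge P$ because each $Z_p\ge1$. ∎

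## IV. Unique factorizations with few zeros

### A. A second-order sufficient condition

Call a real $P\times P$ matrix *hollow* if its diagonal is zero. Up to scaling, a small change of factors has the form $\mathbf T=\mathbf I+\mathbf A$ with $\mathbf A$ hollow. A *row equation* is a homogeneous linear equation in the entries of a single row of $\mathbf A$. *Column equations* are defined in the same way.

Let $\mathbf W$ have non-vanishing sources, and let $\mathcal F$ be the set of positions of its fully polarized entries. Given weights $\lambda_{mp}>0$ for $(m,p)\in\mathcal F$, define
$$B_{pq}=\sum_{m:\,(m,p)\in\mathcal F}\lambda_{mp}[w_{mp},w_{mq}],\tag{5}$$
$$\Psi(\mathbf A)=\operatorname{tr}(\mathbf B\mathbf A^2)+\frac12\sum_{(m,p)\in\mathcal F}\lambda_{mp}\big[(\mathbf W\mathbf A)_{mp},(\mathbf W\mathbf A)_{mp}\big].\tag{6}$$
The matrix $\mathbf B$ is hollow and non-negative. The *tangency equations* are
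$$\big[w_{mp},(\mathbf W\mathbf A)_{mp}\big]=0,\qquad(m,p)\in\mathcal F.\tag{7}$$
When they hold, every term of the sum in (6) is non-positive by (L2). These terms express the curvature of the cone.

**Definition 2.** Let $\mathcal R$ be a list of row equations. The triple $(\mathbf W,\lambda,\mathcal R)$ is *definite* if $\Psi(\mathbf A)<0$ for every non-zero hollow $\mathbf A$ satisfying (7) and $\mathcal R$.

**Proposition 3.** *Let $(\mathbf W,\lambda,\mathcal R)$ be definite, with $r$ row equations, and suppose that $B_{pq}>0$ for all $p\neq q$.*

*(i) If $\mathbf W$ has rank $P$ and distinct axes, there is a matrix $\mathbf H$ of rank $P$ with $r+P$ zeros, at most one per column, such that $\mathbf W\mathbf H$ is essentially unique.*

*(ii) Without the two assumptions in (i), the same conclusion holds after $P$ suitable rows of positive real numbers are appended to $\mathbf W$.*

*Proof.* See Appendix B. ∎

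The local part of the proof adapts the idea of prestress stability [8]. Passing from local to global uniqueness by appending positive rows and columns is an idea of [6, Cor. 4.7]. In case (i), polarization makes the extra rows unnecessary, which is what lets us control $M$.

### B. An inequality for families of polynomials

Both constructions reduce to the following inequality. It says that $d(d+1)/2$ linear conditions make a certain quadratic form in $nd$ variables negative definite, however large $n$ is. The case $d=1$ is the classical fact that the distance on the line is of negative type [9].

**Proposition 4.** *Let $x_1<\dots<x_n$ be real numbers, and let $f_m(x)=\sum_{k<d}f_{mk}x^k$ be real polynomials such that*
$$\sum_{m=1}^n x_m^{\ell}f_{mk}=0\qquad\text{for }0\le\ell\le k<d.\tag{8}$$
*Then*
$$E(f):=\sum_{m<m'}(x_{m'}-x_m)\,f_m(x_{m'})\,f_{m'}(x_m)\le0,$$
*with equality only if every $f_m$ is zero.*

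*Proof.* See Appendix C. ∎

### C. Few wavelengths

**Proposition 5.** *Let $M\ge1$, $0\le t\le M$ and $P=3M+t$. There is an essentially unique QNMF of rank $P$ with $M$ wavelengths such that every entry of $\mathbf W$ is fully polarized, every pixel contains at least $P-1$ sources, and*
$$Z\le4P+\tfrac52\,t(t-1).$$

*Proof.* See Appendix D. ∎

In this construction, each wavelength has three sources of its own, and $t$ further sources are shared by all wavelengths. The ambiguity left after the curvature terms have acted is described by polynomials of degree less than $t$. We choose the polarization axes so that $\Psi$ becomes a sum of three copies of $E$.

Let $Z_{\min}(M,P)$ be the least $Z$ over all essentially unique QNMFs with $M$ wavelengths, $P$ non-vanishing sources and any number of pixels.

**Proposition 6** (Main result). *For all $M\ge1$ and $P\ge2$, with $t=(P-3M)_+$,*
$$\max\{P,\lfloor t^2/4\rfloor\}\ \le\ Z_{\min}(M,P)\ \le\ 5P+16t^2 .$$

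*Proof.* The lower bound is (4). For $3M\le P\le4M$, use Proposition 5.

If $6\le P<3M$, apply Proposition 5 with $\lfloor P/3\rfloor\ge2$ wavelengths and an excess of at most $2$. This gives $Z\le4P+5\le5P$. Then repeat a wavelength until there are $M$ of them. Uniqueness is preserved, because $\mathbf H$ is already determined and has rank $P$.

In the remaining cases, take $\mathbf W$ with distinct axes and $\mathbf H=\mathbf I$. This QNMF is essentially unique by (1), and $Z=P(P-1)$. If $P\le5$, then $Z\le4P$. If $P>4M$, then $t>P/4$ and $Z<16t^2$. ∎

For example, with at most five zeros per source on average, the largest number of non-vanishing sources in an essentially unique QNMF is $3M+\Theta(\sqrt M)$. Parameter counting predicts $3M+O(1)$. On the other hand, $P\ge(3+\varepsilon)M$ forces $\Omega_\varepsilon(P^2)$ zeros, the same order as pure pixels.

### D. Few fully polarized entries

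We now leave $M$ free and count fully polarized entries.

**Proposition 7.** *For $0\le d\le P-1$, there is an essentially unique QNMF of rank $P$ with non-vanishing sources such that*
$$F\le\tfrac13(P-d)(P-d-1)+P,\qquad Z\le d(d+1)+P.$$

*Proof.* See Appendix E. ∎

**Proposition 8** (Sharpness of the trade-off). *If $F_0,Z_0\ge0$ satisfy (3), there is an essentially unique QNMF with $P$ non-vanishing sources such that $F\le F_0+P$ and $Z\le Z_0+4P$. Over all essentially unique QNMFs with $P$ non-vanishing sources,*
$$\tfrac14P(P-1)\ \le\ \min(F+Z)\ \le\ \tfrac14P^2+2P.$$

*Proof.* Apply Proposition 7 with $d=\min\{\lceil\sqrt{Z_0}\rceil,P-1\}$. Then $d(d+1)\le Z_0+3P$. If $d=P-1$, then $F\le P$. Otherwise, since $\sqrt{x(x-1)}-x$ increases on $[1,\infty)$,
$$\sqrt{3F_0}\ge\sqrt{P(P-1)}-d\ge\sqrt{(P-d)(P-d-1)}.$$
This proves the first claim.

The lower bound on $F+Z$ follows from (3) and $(\sqrt{3F}+\sqrt Z)^2\le4(F+Z)$. For the upper bound, take $d=\lfloor P/4\rfloor$ and write $d+\frac12=\frac P4+u$, so that $|u|\le\frac12$. Proposition 7 gives $F+Z\le\frac14P^2+\frac13(4u^2-1)+2P$. ∎

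## V. Numerical illustration

The table evaluates the bounds for $M=128$, the number of wavelengths in the unmixing experiment of [1]. Its entries are numbers of zero activations, obtained directly from the formulas.

| $P$ | Necessary, by (4) | Attained, by Prop. 5 | Parameter count | Pure pixels |
|---|---|---|---|---|
| 400 | 400 | 2,200 | 6,000 | 159,600 |
| 448 | 1,024 | 11,872 | 28,224 | 200,256 |
| 512 | 4,096 | 42,688 | 65,024 | 261,632 |

## VI. Conclusion

With linearly many zero activations, QNMF can identify three non-vanishing sources per wavelength, and asymptotically no more. An excess of $t$ sources brings the least number of zeros to $\Theta(P+t^2)$. When wavelengths are free, the exchange between fully polarized entries and zeros is given by (3), up to linear terms.

Two questions remain. For $\sqrt M\ll t\le M$, we have only placed the coefficient of $t^2$ between $1/4$ and $5/2$. Also, our examples describe the best case. They use widely separated intensities, and some of their pixels are nearly pure. We make no claim about generic data or robustness to noise.

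## Appendix A: Proof of Proposition 1

Write $\mathbf w_p$ for the columns of $\mathbf W$ and $\mathbf h_p$ for the rows of $\mathbf H$.

**Three consequences of uniqueness.** First, no $\mathbf w_p$ is zero. Otherwise $\mathbf h_p$ could be replaced by either a zero row or a positive row, giving two factorizations with different numbers of zero rows. Likewise, no $\mathbf h_p$ is zero.

Second, $N\ge P$. Otherwise $\mathbf X=[\mathbf X\ \ \mathbf 0]\,[\mathbf I\ \ \mathbf 0]^\top$ would be a QNMF with $P$ sources, one of them zero.

Third, every rank-one term of a QNMF of $\mathbf X$ with $P$ sources is one of the $P$ matrices $\mathbf w_p\mathbf h_p$. It therefore suffices, for a contradiction, to find a family of QNMFs in which some term takes infinitely many values.

**Proof that $Z_p\ge1$.** Suppose that $\mathbf h_p$ is positive, and pick $q\neq p$. For small $\varepsilon>0$, replace $\mathbf h_p$ by $\mathbf h_p-\varepsilon\mathbf h_q$ and $\mathbf w_q$ by $\mathbf w_q+\varepsilon\mathbf w_p$. This gives such a family.

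**Proof of (2).** Put $a=|\mathcal P|$ and $b=|\mathcal Q|$. Consider pairs $(\mathbf U,\mathbf V)$, where $\mathbf U\in\mathbb H^{M\times P}$ is supported on the columns in $\mathcal Q$ and $\mathbf V\in\mathbb R^{P\times N}$ is supported on the rows in $\mathcal P$. Disjointness gives $\mathbf U\mathbf V=0$.

Let $\rho$ be the rank of $(\mathbf w_p)_{p\in\mathcal P}$, and $\rho'$ the rank of $(\mathbf h_q)_{q\in\mathcal Q}$. The image of the linear map $(\mathbf U,\mathbf V)\mapsto\mathbf U\mathbf H+\mathbf W\mathbf V$ is
$$\mathbb R^{4M}\otimes\operatorname{span}(\mathbf h_q)_{q\in\mathcal Q}+\operatorname{span}(\mathbf w_p)_{p\in\mathcal P}\otimes\mathbb R^N,$$
which has dimension $4M\rho'+N\rho-\rho\rho'$. Since $4M\ge\rho$ and $N\ge b$, the kernel has dimension
$$4M(b-\rho')+N(a-\rho)+\rho\rho'\ \ge\ \rho(b-\rho')+b(a-\rho)+\rho\rho'=ab.$$

For $q\in\mathcal Q$, require $u_{mq}\in\mathbb Rw_{mq}$ whenever $w_{mq}$ is fully polarized or zero. This takes three or four equations, respectively. For $p\in\mathcal P$, require $v_{pn}=0$ whenever $h_{pn}=0$. The total number of equations is the left side of (2).

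If (2) fails, a non-zero pair in the kernel satisfies all these equations. The other perturbed entries lie in the interiors of their cones. Hence $(\mathbf W+\varepsilon\mathbf U,\mathbf H+\varepsilon\mathbf V)$ is a QNMF of $\mathbf X$ for all small $\varepsilon$. In some rank-one term, one factor varies with $\varepsilon$ while the other is fixed and non-zero. That term takes infinitely many values, a contradiction. ∎

## Appendix B: Proof of Proposition 3

### A. The pixels

Let $\mathbf b\in\mathbb R^P$ vanish at $p$ and be positive elsewhere. Let $\mathbf g_1,\dots,\mathbf g_s\in\mathbb R^P$ vanish at $p$. To *split $\mathbf b$ along the $\mathbf g_i$* is to form, for small $\varepsilon>0$, the $s+1$ vectors
$$\frac{\mathbf b}{s+1}+\varepsilon\mathbf g_i\quad(1\le i\le s),\qquad\frac{\mathbf b}{s+1}-\varepsilon\sum_i\mathbf g_i .$$
They vanish at $p$, are positive elsewhere, and sum to $\mathbf b$. A vector orthogonal to all of them is orthogonal to every $\mathbf g_i$.

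Since $\mathbf A$ is hollow, each equation on row $p$ can be written $(\mathbf A\mathbf g)_p=0$ with $g_p=0$. Split column $p$ of $\mathbf B$ along these vectors $\mathbf g$, and call the resulting list $\mathcal H_p$. Let $\mathbf H_0$ have the members of all the lists $\mathcal H_p$ as columns. It has $r+P$ columns, each with exactly one zero.

### B. Local uniqueness

We claim that $\mathbf A=0$ is isolated among the hollow matrices for which $\mathbf T=\mathbf I+\mathbf A$ satisfies $\mathbf W\mathbf T\in\mathbb H_{\mathcal S}^{M\times P}$ and $\mathbf T^{-1}\mathbf H_0\ge0$.

For such a small $\mathbf A$, put $y_{mp}=(\mathbf W\mathbf A)_{mp}$. For $(m,p)\in\mathcal F$,
$$\sigma_{mp}:=\tfrac12[w_{mp}+y_{mp},w_{mp}+y_{mp}]=[w_{mp},y_{mp}]+\tfrac12[y_{mp},y_{mp}]\ge0 .$$
By (5), $\sum_{\mathcal F}\lambda_{mp}[w_{mp},y_{mp}]=\operatorname{tr}(\mathbf B\mathbf A)$. Also,
$$\sum_p\sum_{\mathbf h\in\mathcal H_p}(\mathbf T^{-1}\mathbf h)_p=\operatorname{tr}(\mathbf T^{-1}\mathbf B)=-\operatorname{tr}(\mathbf B\mathbf A)+\operatorname{tr}(\mathbf B\mathbf A^2)+O(\|\mathbf A\|^3).$$
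The linear terms cancel on addition, leaving
$$\sum_{\mathcal F}\lambda_{mp}\sigma_{mp}+\sum_p\sum_{\mathbf h\in\mathcal H_p}(\mathbf T^{-1}\mathbf h)_p=\Psi(\mathbf A)+O(\|\mathbf A\|^3).\tag{9}$$
Every term on the left is non-negative, so every term is $O(\|\mathbf A\|^2)$. It follows that $[w_{mp},y_{mp}]=O(\|\mathbf A\|^2)$ on $\mathcal F$, and that $(\mathbf A\mathbf h)_p=O(\|\mathbf A\|^2)$ for $\mathbf h\in\mathcal H_p$.

Suppose that a sequence of non-zero such matrices tends to zero. Any limit point of $\mathbf A/\|\mathbf A\|$ then satisfies (7) and $\mathcal R$. By (9), it also has $\Psi\ge0$. This contradicts definiteness and proves the claim.

### C. Global uniqueness

For $\eta>0$, let $\mathbf E_\eta=\mathbf I+\eta\mathbf 1\mathbf 1^\top$ and $\mathbf H=[\mathbf H_0\ \ \mathbf E_\eta]$. This adds no zero. In case (i), put $\mathbf W_\eta=\mathbf W$. In case (ii), let $\mathbf W_\eta$ be $\mathbf W$ with the rows of $\mathbf E_\eta$ appended. In both cases $\mathbf W_\eta$ has rank $P$, including at $\eta=0$.

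The product $\mathbf W_\eta\mathbf H$ has rank $P$. Each of its QNMFs with $P$ sources is therefore $(\mathbf W_\eta\mathbf T,\mathbf T^{-1}\mathbf H)$ for some real invertible $\mathbf T$. Suppose that, along a sequence $\eta\to0$, there are admissible matrices $\mathbf T_\eta$ that are not scaled permutations. Normalize their columns to unit length, and put $\mathbf V_\eta=\mathbf T_\eta^{-1}\mathbf E_\eta\ge0$.

The columns of $\mathbf W_\eta\mathbf T_\eta$ have norms bounded away from zero. Since $|w|\le\sqrt2\,\mathrm{Re}\,w$ on $\mathbb H_{\mathcal S}$, their total intensities are also bounded away from zero. Summing real parts over the rows of
$$(\mathbf W_\eta\mathbf T_\eta)\mathbf V_\eta=\mathbf W_\eta\mathbf E_\eta$$
shows that $\mathbf V_\eta$ is bounded. Pass to a subsequence with limits $\mathbf T_0$ and $\mathbf V_0$. Then $\mathbf T_0\mathbf V_0=\mathbf I$, $\mathbf V_0\ge0$, and $\mathbf W_0\mathbf T_0$ has entries in $\mathbb H_{\mathcal S}$.

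In case (i), $\mathbf V_0$ is a scaled permutation by (1). In case (ii), the appended rows give $\mathbf T_0\ge0$, and a non-negative matrix with a non-negative inverse is a scaled permutation.

Thus $\mathbf T_\eta\mathbf V_0$ is admissible and tends to $\mathbf I$. Rescale its columns so that its diagonal entries equal one. By local uniqueness, the result is $\mathbf I$ for small $\eta$. Hence $\mathbf T_\eta$ is a scaled permutation, a contradiction. ∎

## Appendix C: Proof of Proposition 4

Expand $f_m(x)=\sum_{j<d}g_{mj}(x-x_m)^j$, so that $g_{mj}=\sum_{k\ge j}\binom kjf_{mk}x_m^{k-j}$. By (8), $\sum_mx_m^\ell g_{mj}=0$ for $\ell\le j$. Hence $\sum_mg_{mj}(x-x_m)^j$ is the zero polynomial. Away from the nodes we may therefore define
$$\varphi_j(x)=\frac1{j!}\sum_{x_m<x}g_{mj}(x-x_m)^j=-\frac1{j!}\sum_{x_m>x}g_{mj}(x-x_m)^j .$$
This function vanishes outside $[x_1,x_n]$.

Use the first expression for $\varphi_j$ and the second for $\varphi_k$. The beta integral gives
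$$\int\varphi_j\varphi_k\,dx=-\sum_{m<m'}g_{mj}\,g_{m'k}\,\frac{(-1)^k(x_{m'}-x_m)^{j+k+1}}{(j+k+1)!}.$$
On the other hand,
$$(x_{m'}-x_m)f_m(x_{m'})f_{m'}(x_m)=\sum_{j,k}g_{mj}\,g_{m'k}\,(-1)^k(x_{m'}-x_m)^{j+k+1}.$$
Since $(j+k+1)!=\int_0^\infty u^{j+k+1}e^{-u}du$, we obtain
$$E(f)=-\int_{\mathbb R}\int_0^\infty u\,e^{-u}\Big(\sum_{j<d}u^j\varphi_j(x)\Big)^2du\,dx\le0 .$$

If $E(f)=0$, every $\varphi_j$ vanishes almost everywhere. If $m$ were the least index with $g_{mj}\ne0$, then $\varphi_j$ would be non-zero just to the right of $x_m$. So all the $g_{mj}$ are zero. ∎

## Appendix D: Proof of Proposition 5

### A. A family of polarization states

Take the four quaternions $\frac{\sqrt3}2(1+\boldsymbol\mu)$ whose axes are the vertices of a regular tetrahedron. Name them $e$ and $e_i$, for $i\in\mathbb Z_3$. Each is fully polarized, and the form $[\cdot,\cdot]$ equals $1$ on any two distinct ones. They are therefore a real basis of $\mathbb H$.

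For $0<b<1/3$, set
$$a=\frac{b(3-2b)}{1-3b},\qquad\gamma=\sqrt{\frac{b(1-b+b^2)}{1-3b}},$$
so that $\gamma^2=a-2b-2ab+b^2$. For $j\in\mathbb Z_3$, define
$$s_j=e+a\,e_j+(\gamma-b)\,e_{j+1}-(\gamma+b)\,e_{j-1}.$$
The coordinates of $s_j$ sum to $\sigma=1+a-2b>0$, and
$$\tfrac12[s_j,s_j]=a-2b-2ab+b^2-\gamma^2=0.$$
So $s_j$ is fully polarized.

Let $s_{ij}$ be the coefficient of $e_i$ in $s_j$. Then $[e_i,s_j]=\sigma-s_{ij}$. Put
$$c_{ij}=[e_i,s_j]\,s_{ji}+[e_j,s_i]\,s_{ij}=\sigma(s_{ij}+s_{ji})-2s_{ij}s_{ji}.$$
For $i\ne j$,
$$c_{ij}=-2b\sigma+2(\gamma^2-b^2)=2\big(a(1-3b)-b(3-2b)\big)=0.$$
Also $c_{ii}=2a(1-2b)$, which takes every positive value as $b$ ranges over $(0,1/3)$. For each unordered pair of distinct wavelengths $\{m,m'\}$, we can thus choose $b$ so that the resulting states $s^{mm'}_j$ have
$$c^{mm'}_{ij}=|m-m'|\,\delta_{ij}.\tag{10}$$

### B. Sources, weights and row equations

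There are $3M$ *ordinary* sources $(m,i)$, with $1\le m\le M$ and $i\in\mathbb Z_3$. There are $t$ *shared* sources $k=0,\dots,t-1$. For $\tau>0$, define $\mathbf W_\tau$ and the weights at wavelength $m$ as follows.

| Source $p$ | Entry $w_{mp}$ | Weight $\lambda_{mp}$ |
|---|---|---|
| $(m,i)$ | $e_i$ | $1$ |
| $(m',j)$ with $m'\neq m$ | $\tau^2s_j^{mm'}$ | $1/\tau$ |
| $k$ | $m^ke$ | $m^{-k}/\tau$ |

Every entry is fully polarized. Let $\mathbf W_0$ be the limit as $\tau\to0$. For a real matrix $\mathbf A$, write $f_p(x)=\sum_{k<t}A_{kp}x^k$. Then
$$(\mathbf W_0\mathbf A)_{mp}=f_p(m)\,e+\sum_iA_{(m,i),p}\,e_i .\tag{11}$$
Since $t\le M$, this shows that $\mathbf W_0$ has rank $P$. So does $\mathbf W_\tau$ for small $\tau$.

Let $\mathcal R$ consist of the following row equations.

- **(R1)** $A_{(m,i),(m,j)}=0$ for all $m$ and all $i\ne j$.
- **(R2)** $\sum_{k<t}A_{(m,i),k}=0$ for all $m$ and $i$.
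- **(R3)** $A_{kk'}=0$ for distinct shared sources $k,k'$.
- **(R4)** $\sum_mm^\ell A_{k,(m,i)}=0$ for all $i$ and all $0\le\ell\le k<t$.

Their number is $r=9M+t(t-1)+\frac32t(t+1)$. Hence $r+P=4P+\frac52t(t-1)$.

### C. Definiteness

We claim that $(\mathbf W_\tau,\lambda,\mathcal R)$ is definite for small $\tau$.

The rows of $\mathbf B$ indexed by shared sources are all equal, because $\lambda_{mk}w_{mk}=e/\tau$. By (R2) and (R3), the columns of $\mathbf A$ indexed by shared sources sum to zero. Consequently $\sum_{k<t}(\mathbf B\mathbf A^2)_{kk}=0$, and
$$\operatorname{tr}(\mathbf B\mathbf A^2)=\sum_{q\text{ ordinary}}(\mathbf B\mathbf A^2)_{qq}.\tag{12}$$
The ordinary rows of $\mathbf B$ stay bounded as $\tau\to0$, since
$$B_{(m,i),p}=[e_i,(\mathbf W_0)_{mp}]+O(\tau).$$

Suppose that the claim fails along a sequence $\tau\to0$. Choose hollow matrices $\mathbf A_\tau$ of norm one that satisfy (7), $\mathcal R$ and $\Psi\ge0$. Pass to a subsequence with limit $\mathbf A$, which has norm one and satisfies $\mathcal R$.

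The trace (12) is bounded, and all other terms of (6) are non-positive. This has two consequences. First, in the limit,
$$\sum_{m,i}\sum_p\big[e_i,(\mathbf W_0\mathbf A)_{mp}\big]\,A_{p,(m,i)}\ \ge\ 0.\tag{13}$$
Second, at each position whose weight is proportional to $1/\tau$, the entry $y=(\mathbf W_\tau\mathbf A_\tau)_{mp}$ has $[y,y]=O(\tau)$. By (7), it also has $[s,y]=0$, where $s$ is the state $s_j^{mm'}$ or $e$ used at that position. Taking limits and applying (L2) gives $(\mathbf W_0\mathbf A)_{mp}\in\mathbb Rs$.

Now compare with (11). If $p$ is shared, all the entries $A_{(m,i),p}$ vanish, so column $p$ of $\mathbf A$ is zero by (R3). If $p=(m',j)$ and $m\ne m'$, then
$$(\mathbf W_0\mathbf A)_{mp}=f_p(m)\,s_j^{mm'},\qquad A_{(m,i),p}=s^{mm'}_{ij}f_p(m).\tag{14}$$

Shared sources $p$ thus contribute nothing to (13). Neither do the sources $p=(m,j)$, by (R1) and because $\mathbf A$ is hollow. Group the remaining terms by pairs of wavelengths. By (14) and (10), the left side of (13) equals
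$$\sum_{m<m'}\sum_{i,j}c^{mm'}_{ij}f_{(m,i)}(m')\,f_{(m',j)}(m)=\sum_{i\in\mathbb Z_3}\ \sum_{m<m'}(m'-m)\,f_{(m,i)}(m')\,f_{(m',i)}(m).$$
For each $i$, (R4) is condition (8) with $x_m=m$ and $d=t$. Proposition 4 and (13) force every $f_{(m,i)}$ to vanish. Then (14) and (R1) give $\mathbf A=0$, a contradiction. The claim follows.

### D. End of the proof

Fix a small $\tau$, together with the weights and $\mathcal R$. Definiteness persists under small changes of the axes of $\mathbf W_\tau$. Otherwise, a limit of violating matrices of norm one would violate it for $\mathbf W_\tau$ itself. Full column rank also persists.

We may therefore perturb $\mathbf W_\tau$ so that it has distinct axes. By (L1), all off-diagonal entries of $\mathbf B$ are then positive. Proposition 3(i) completes the proof. ∎

## Appendix E: Proof of Proposition 7

Put $\kappa=P-d$. We first find a hollow matrix $\mathbf B$, positive off the diagonal, together with $\kappa(\kappa-1)$ column equations and $d(d+1)$ row equations, such that
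$$\operatorname{tr}(\mathbf B\mathbf A^2)<0\quad\text{for every non-zero hollow solution }\mathbf A.\tag{15}$$
We then realize the column equations by fully polarized entries. For $d=0$, simply set every off-diagonal entry of $\mathbf A$ to zero by a column equation. Parts A and B treat $d\ge1$.

### A. Upper triangular matrices

Let $\mathbf A$ be strictly upper triangular. In this part, $k,l$ range over $\{1,\dots,d\}$ and $p,q$ over $\{d+1,\dots,P\}$. Let $L_k$ be the Lagrange basis on the nodes $1,\dots,d$, and let $\pi(x)=\prod_k(x-k)$. Define polynomials of degree less than $d$ by
$$f_q=\sum_kA_{kq}L_k,\qquad f_l=-\sum_qL_l(q)f_q .$$
Thus $f_q(k)=A_{kq}$, and $f_l(k)$ depends only on row $k$ of $\mathbf A$.

Impose the $\kappa(\kappa-1)/2$ column equations
$$A_{pq}=(q-p)f_q(p)\qquad(p<q),$$
and the $d(d+1)/2$ row equations
$$A_{kl}=-(l-k)f_l(k)\quad(k<l),\qquad\sum_q\pi(q)A_{kq}=0\quad(\text{all }k).$$
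The last equations say that $\sum_q\pi(q)f_q=0$. Any polynomial $h$ of degree at most $d$ differs from $\sum_lh(l)L_l$ by a constant multiple of $\pi$. Hence
$$\sum_lh(l)f_l+\sum_qh(q)f_q=0\qquad(\deg h\le d).\tag{16}$$
In particular, $f_1,\dots,f_P$ satisfy (8) on the nodes $1,\dots,P$.

Set $B^+_{qk}=L_k(q)$, and let all other entries of $\mathbf B^+$ be zero. Then
$$\begin{aligned}\operatorname{tr}(\mathbf B^+\mathbf A^2)&=\sum_{p<q}A_{pq}\sum_kL_k(q)A_{kp}+\sum_{k<l}A_{kl}\sum_qL_k(q)A_{lq}\\&=\sum_{p<q}(q-p)f_p(q)f_q(p)+\sum_{k<l}(l-k)f_k(l)f_l(k).\end{aligned}$$
This is $E(f)$ without its mixed terms, and those terms sum to zero. To see this, apply (16) with $h(x)=(x-k)f_k(x)$, evaluate at $k$, and sum over $k$:
$$\sum_{k,q}(q-k)f_k(q)f_q(k)=-\sum_{k,l}(l-k)f_k(l)f_l(k)=0 .$$
The last sum vanishes by antisymmetry in $k$ and $l$. By Proposition 4, $\operatorname{tr}(\mathbf B^+\mathbf A^2)=E(f)<0$ unless all the polynomials vanish, in which case $\mathbf A=0$.

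The sign of $L_k(q)$ is $(-1)^{d-k}$. Conjugating $\mathbf A$ and $\mathbf B^+$ by a diagonal sign matrix therefore makes $\mathbf B^+$ non-negative. It preserves the trace and the type of each equation. A small perturbation then makes $\mathbf B^+$ positive below the diagonal, while keeping the form negative definite on the solution space.

### B. Joining the two triangles

Reversing the order of the indices gives a similar system for strictly lower triangular matrices, with a matrix $\mathbf B^-$ that is positive above the diagonal. For $\theta>0$, write a hollow matrix as
$$A_{pq}=\theta^{|p-q|}(\mathbf A^++\mathbf A^-)_{pq},$$
where $\mathbf A^+$ is strictly upper triangular and $\mathbf A^-$ is strictly lower triangular. Impose the two systems on $\mathbf A^+$ and $\mathbf A^-$, and set
$$B_{pq}=\theta^{-|p-q|}(\mathbf B^++\mathbf B^-)_{pq}.$$

In $\operatorname{tr}(\mathbf B\mathbf A^2)$, the term $B_{qk}A_{kp}A_{pq}$ carries the power $|k-p|+|p-q|-|q-k|$ of $\theta$. This power is zero when $p$ lies between $k$ and $q$, and positive otherwise. As $\theta\to0$, the form therefore tends to
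$$\operatorname{tr}\big(\mathbf B^+(\mathbf A^+)^2\big)+\operatorname{tr}\big(\mathbf B^-(\mathbf A^-)^2\big).$$
This limit is negative definite on pairs of solutions. Hence (15) holds for small $\theta$.

### C. Three column equations per polarized entry

Write the $c_p$ equations on column $\mathbf a_p$ of $\mathbf A$ as $\mathbf g^\top\mathbf a_p=0$, with $g_p=0$. Put $\nu_p=\lceil(c_p+1)/3\rceil$, and pad this list with zero vectors to length $3\nu_p-1$. Split row $p$ of $\mathbf B$ along the first $\nu_p-1$ vectors, as in Appendix B. This yields $\nu_p$ vectors $\mathbf n$. Distribute the remaining $2\nu_p$ vectors among them in pairs $(\mathbf g,\mathbf g')$.

For each triple $(\mathbf n,\mathbf g,\mathbf g')$, create one wavelength with entries
$$w_q=(u_q+n_q)+\boldsymbol i\,(u_q-n_q)+2\boldsymbol j\,g_q+2\boldsymbol k\,g'_q,\qquad1\le q\le P.$$
Here $u_p=\delta>0$, and $u_q>(g_q^2+g_q'^2)/n_q$ for $q\ne p$. Since $[w_q,w_q]=4(u_qn_q-g_q^2-g_q'^2)$, all entries are non-zero elements of $\mathbb H_{\mathcal S}$. Only $w_p=\delta(1+\boldsymbol i)$ is fully polarized. Give it the weight $1/(2\delta)$.

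We have $[w_p,w_q]=2\delta n_q$, so (5) returns the matrix $\mathbf B$ of (15). The tangency equations become $\mathbf n^\top\mathbf a_p=0$. They do not depend on $\delta$, and they imply the column equations used in the splitting. When they hold,
$$\Psi(\mathbf A)=\operatorname{tr}(\mathbf B\mathbf A^2)-\frac1\delta\sum\Big((\mathbf g^\top\mathbf a_p)^2+(\mathbf g'^\top\mathbf a_p)^2\Big),$$
where the sum runs over all wavelengths.

Let $\mathcal R$ be the $d(d+1)$ row equations of (15). If definiteness failed along a sequence $\delta\to0$, a limit of violating matrices of norm one would satisfy every row and column equation and have $\operatorname{tr}(\mathbf B\mathbf A^2)\ge0$. This contradicts (15).

For small $\delta$, Proposition 3(ii) therefore applies. The appended rows are positive and unpolarized, so the sources remain non-vanishing and
$$F=\sum_p\nu_p\le\tfrac13\kappa(\kappa-1)+P,\qquad Z=d(d+1)+P.\qquad∎$$

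## References

[1] J. Flamant, S. Miron and D. Brie, "Quaternion non-negative matrix factorization: definition, uniqueness and algorithm," arXiv:1903.10593, 2019.

[2] S. Moussaoui, D. Brie and J. Idier, "Non-negative source separation: range of admissible solutions and conditions for the uniqueness of the solution," in *Proc. IEEE ICASSP*, 2005.

[3] H. Laurberg, M. G. Christensen, M. D. Plumbley, L. K. Hansen and S. H. Jensen, "Theorems on positive data: on the uniqueness of NMF," *Computational Intelligence and Neuroscience*, 2008.

[4] J. Pan and M. K. Ng, "Separable quaternion matrix factorization for polarization images," arXiv:2207.14039, 2022.

[5] J. Pan, "Hierarchical alternating least squares methods for quaternion nonnegative matrix factorizations," arXiv:2407.15557, 2024.

[6] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," arXiv:1902.02868, version of September 2020.

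[7] K. Dawson, S. Hoşten, K. Kubjas and L. Metsälampi, "Uniqueness of size-2 positive semidefinite matrix factorizations," arXiv:2410.18891, 2024.

[8] R. Connelly and W. Whiteley, "Second-order rigidity and prestress stability for tensegrity frameworks," *SIAM J. Discrete Math.*, vol. 9, 1996.

[9] I. J. Schoenberg, "Metric spaces and positive definite functions," *Trans. Amer. Math. Soc.*, vol. 44, 1938.
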